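# One Factorization for Every Loss: Universal Aspect Models under General Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a mixture of $k$ product distributions on $[n]^d$ (pLSA when $d=2$) under arbitrary additive noise. We show that a single probabilistically valid factorization with $O(k\log^d n)$ components has error at most $C$ times the noise in every symmetric norm simultaneously, where $C$ depends only on $k$ and $d$. This number of components is optimal: over a wide range of $C$, the number required is $\Theta(k(\log n/\log C)^d)$. With polylogarithmically many components the factorization can also be made to match the Maximum-Likelihood solution in relative entropy, up to a constant factor. For fixed $k$ and $d$ we give a polynomial-time algorithm that attains a constant factor in all symmetric norms with polylogarithmically many components.

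## 1 Introduction

Let $d,n\ge2$, $\Omega=[n]^d$ and $N=n^d$. We observe an array

$$G=P+E,\qquad P\in\mathcal Q_k,\tag{1}$$

where nothing is known about the noise $E$, and $\mathcal Q_k$ is the aspect model

$$\mathcal Q_k=\Big\{\sum_{\nu=1}^k\lambda_\nu\otimes_{j=1}^d\mathbf u^\nu_j\ :\ \boldsymbol\lambda\text{ and all }\mathbf u^\nu_j\text{ are probability vectors}\Big\}.\tag{2}$$

The usual estimate of $P$ minimizes a loss over $\mathcal Q_k$. Relative entropy gives the Maximum-Likelihood (ML) solution, which for $d=2$ is pLSA (Hofmann, 1999). Hazan and Shashua (2007) argued for the $L_2$ loss instead. They proved that its minimizer is entrywise within $2\sqrt{\|E\|_\infty}$ of $P$, and described noise under which ML behaves badly. Their goal was a valid factorization whose error is commensurate with the noise, whatever the noise may be.

We take this goal literally. A norm on arrays is *symmetric* if it is invariant under permutations and sign changes of the entries. We scale it so that an array with a single nonzero entry, equal to 1, has norm 1. All entrywise $L_p$ norms are examples. Call $X$ **$C$-universal** for $G$ if

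$$\|X-P\|\le C\,\|G-P\|\quad\text{for every }P\in\mathcal Q_k\text{ and every symmetric norm.}\tag{3}$$

If $\delta$ is added to the right side we say *with slack $\delta$*. By the triangle inequality, a universal $X$ also solves the fitting problems $\min_{P\in\mathcal Q_k}\|G-P\|$ for all symmetric norms at once, within a factor $C+1$. The question is how many components a valid universal $X$ needs. The trivial bound is $n^{d-1}$.

Existing guarantees treat one loss at a time. Arora et al. (2012) approximate non-negative factorizations in the Frobenius norm, where exact minimization is NP-hard already at rank two (Vandaele, 2026). For unconstrained matrices there are approximation schemes for particular $L_p$ norms (Ban et al., 2019; Anderson et al., 2026). Song et al. (2019), building on Chierichetti et al. (2017), handle any given loss from a broad class with rank $O(k\log n)$, and Woodruff and Yasuda (2023) improve the factor. In each case the output depends on the loss.

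The closest formulation to ours is that of Gillis et al. (2022). They minimize the largest of several normalized losses, among them $L_2$ and relative entropy, but do not bound the value that can be attained. All-norm guarantees are familiar in scheduling (Azar et al., 2004). We know of none for entrywise low-rank approximation. Our contributions are the following.

**[1]:** We determine the size of a universal factorization. For a factor independent of $n$, $\Theta(k\log^d n)$ components are necessary and sufficient. With $O(k)$ components every estimator loses a power of $n$.

**[2]:** We show that one need not choose between $L_2$ and ML. With polylogarithmically many components, one valid factorization is universal and is also within a constant factor of ML in relative entropy.

**[3]:** For fixed $k,d$ we compute a valid universal factorization of polylogarithmic size in polynomial time, and one of optimal size in quasi-polynomial time.

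A *box* is a product of $d$ index sets. An array *has $K$ components* if it is a sum of at most $K$ non-negative rank-1 arrays. *Rank* allows signed terms. We write $Z(S)$ for the sum of $Z$ over $S$, and call $Z(\Omega)$ the *mass*. Thus $\mathcal Q_K$ consists of the arrays of mass 1 with $K$ components.

## 2 In Favor of a Slightly Larger Mixture

The main result holds for every real array $G$.

**Proposition 1** *For every $G$, $k\ge1$ and $R\ge2$ there is a $C$-universal $X\in\mathcal Q_K$ with*

$$C=200\,(2R)^{3d}(2k)^{2d-1},\qquad K=2^{d+1}k\,(\lceil\log_Rn\rceil+1)^d.$$

*Moreover, $\Omega$ splits into at most $K$ boxes on each of which $X$ has $2k$ components.*

**Proof:** see Appendix. □

Take $R=2$. If $\|E\|_\infty=\epsilon$, the entrywise error is $O(\epsilon)$ independently of $n$, compared with the bound $2\sqrt\epsilon$ for the $L_2$ solution. The same $X$ has $L_1$ error $O(\|E\|_1)$ and Frobenius error $O(\|E\|_F)$. The extra components are unavoidable.

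**Proposition 2** *For every $d\ge2$ there is $c_d\in(0,1/2]$ with the following property. For all $k\ge1$, $C\ge2$ and $n\ge k^{4d+2}$ there is a probability array $G$ on $[n]^d$ such that every non-negative $C$-universal array needs at least*

$$c_d\,k\,\lfloor c_d\log n/\log C\rfloor^d$$

*components.*

**Proof:** see Appendix. □

Taking $R=C^{1/(6d)}$ in Proposition 1 shows that the bounds match.

**Corollary 1** *Let $(20k)^{4d}\le C\le n^{c_d}$. The least $K$ such that every $G$ has a $C$-universal factorization in $\mathcal Q_K$ is*

$$\Theta\big(k\,(\log n/\log C)^d\big),$$

*with implied constants depending only on $d$.*

In particular, for fixed $k$ and $d$, minimizing any loss over $\mathcal Q_k$ has worst-case factor $n^{\Omega(1)}$ in eqn. 3.

Relative entropy $\mathrm{KL}(G,P)=\sum_xG_x\log(G_x/P_x)$ is not a function of $G-P$, so eqn. 3 does not cover it. It can be included at a further polylogarithmic cost.

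**Proposition 3** *Let $G$ be a probability array, let $B\in\mathcal Q_k$ (for instance the ML solution), and let $0<\delta\le1/2$. There are $C=O_d(k^{4d})$ and $Y\in\mathcal Q_K$, with $K=O_{k,d}(\log^{O(kd)}(n/\delta))$, such that $Y$ is $C$-universal with slack $\delta$ and*

$$\mathrm{KL}(G,Y)\le C\,\mathrm{KL}(G,B)+\delta.$$

**Proof:** see Appendix. □

## 3 Universal Factorization via Nested Staircases

Let $\|Z\|_{(s)}$ be the sum of the $s$ largest absolute entries of $Z$. Fan's (1951) dominance theorem says that if $\|Z\|_{(s)}\le\|Z'\|_{(s)}$ for all $s\in[N]$, then $\|Z\|\le\|Z'\|$ in every symmetric norm. So it suffices to check eqn. 3 for these $N$ norms. The same holds with slack, as one sees by adding $\delta$ to the largest absolute entry on the right.

Put $\ell_t(Z)=\sum_x(|Z_x|-t)_+$, and call $Z$ **$(t,w)$-small** if $\ell_t(Z)\le w$. Equivalently, $Z=Z'+Z''$ with $\|Z'\|_\infty\le t$ and $\|Z''\|_1\le w$. Both parameters add when arrays are added. We have

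$$\|Z\|_{(s)}=\min_{t\ge0}\,(st+\ell_t(Z)),\qquad Z\text{ is }(\|Z\|_{(s)}/s,\ \|Z\|_{(s)})\text{-small}.\tag{4}$$

We will work with approximations $B_0,\dots,B_M$, called *levels*, such that for some $\rho\ge2$

$$G-B_m\text{ is }(t_m,w_m)\text{-small},\qquad t_{m+1}\le t_m/\rho,\qquad w_{m+1}\ge\rho w_m.\tag{5}$$

Then $D_m=B_{m+1}-B_m$ is $(2t_m,2w_{m+1})$-small. In particular, at most $2w_{m+1}/t_m$ of its entries exceed $3t_m$ in absolute value. Suppose that

$$X=B_0+\sum_{m<M}F_m,\qquad\|F_m\|_\infty\le\alpha t_m,\qquad\|D_m-F_m\|_1\le\beta w_{m+1}.\tag{6}$$

Since $X-B_m=\sum_{l\ge m}F_l-\sum_{l<m}(D_l-F_l)$, summing two geometric series gives

$$G-X\text{ is }\big((2\alpha+1)t_m,\ (2\beta+1)w_m\big)\text{-small for every }m.\tag{7}$$

This telescoping is standard in interpolation theory (Bergh & Löfström, 1976). The difficulty is to cut the large entries out of $D_m$ while keeping $X$ a valid factorization with few components.

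Consider a finite family of vectors spanning at most $r\ge1$ dimensions. It has a *spanner*: a nonempty subfamily of at most $r$ vectors that represents every member with coefficients in $[-1,1]$. A basis of maximal volume works, by Cramer's rule (see Awerbuch & Kleinberg, 2008). If all the vectors vanish, take any one of them. Repeatedly removing a spanner of what remains splits the family into *layers* $1,2,\dots$. Agarwal et al. (2008) use a similar peeling for shape fitting with outliers.

Given $D$ of rank at most $r$ on a box, peel its slices in each mode $j$. Let $\pi_j(i)$ be the layer of index $i$, let $\pi(x)=(\pi_j(x_j))_j$, and call $I_{\mathbf l}=\{y:\pi(y)=\mathbf l\}$ a *block*.

**Lemma 1** *If $\mathbf l\le\pi(x)$ coordinatewise, then some $y\in I_{\mathbf l}$ has $|D_y|\ge|D_x|/r^d$.*

**Proof:** Expanding one mode at a time gives

$$D_x=\sum_{y\in I_{\mathbf l}}D_y\prod_j\alpha^j_{y_j}(x_j),\qquad|\alpha^j_{y_j}(x_j)|\le1,\tag{8}$$

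and $|I_{\mathbf l}|\le r^d$. □

Thus every low-rank array is approximately decreasing after its indices are reordered. We use this to confine its large entries to a simple set.

Fix $R\ge2$ and $L=\lceil\log_Rn\rceil$. A *grading* of a mode is a map $g$ from its indices to $\{0,\dots,L\}$ with $|\{g\le a\}|\le R^a$ for all $a$. A **staircase** is a set

$$O=\{x:(g_1(x_1),\dots,g_d(x_d))\in\Lambda\},$$

given by gradings $g_j$ and a downward closed $\Lambda\subseteq\{0,\dots,L\}^d$. Its *weight* is $\omega(O)=\sum_{\mathbf a\in\Lambda}R^{|\mathbf a|}\ge|O|$, where $|\mathbf a|=\sum_ja_j$.

If membership in a set depends only on one coordinate and on one label in $\{0,\dots,L\}$ for each other coordinate, then fixing the labels splits the set into at most $(L+1)^{d-1}$ boxes. This applies to a staircase and to its complement.

**Lemma 2** *Let $D$ have rank at most $r$, and let at most $\sigma$ entries of $|D|$ exceed $t$. Then $\{|D|>r^dt\}$ lies in a staircase of weight at most $(2Rr)^d\sigma$.*

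**Proof:** Let $S=\{|D|>r^dt\}$. The maps $g_j=\min(L,\lceil\log_R(r\pi_j)\rceil)$ are gradings. Let $\Lambda$ be the downward closure of $g(S)$.

By Lemma 1, at most $\sigma$ blocks $\mathbf l$ satisfy $\mathbf l\le\pi(x)$ for some $x\in S$. Hence the region $\bigcup_{x\in S}\prod_j(0,r\pi_j(x_j)]\subset\mathbb R^d$ has volume at most $r^d\sigma$. It contains the disjoint sets $\prod_j(R^{a_j-2},R^{a_j-1}]$ for $\mathbf a\in\Lambda$, whose volumes are at least $R^{|\mathbf a|}/(2R)^d$. □

Different $D_m$ order the indices differently. The next lemma reconciles these orders.

**Lemma 3** *Any staircases $O,O'$ lie in a staircase $O''$ with $\omega(O'')\le(2R)^d(\omega(O)+\omega(O'))$, such that $O''\setminus O$ splits into at most $(d+1)(L+1)^{d-1}$ boxes.*

**Proof:** Let the data be $(g,\Lambda)$ and $(g',\Lambda')$. The maps $g''_j=\min(g_j+1,g'_j+1,L)$ are gradings, since $2R^{a-1}\le R^a$. Put $\Lambda''=\{\mathbf b:(\mathbf b-\mathbf 1)_+\in\Lambda\cup\Lambda'\}$. Each $\mathbf a\in\Lambda\cup\Lambda'$ contributes at most $(R+1)^dR^{|\mathbf a|}$ to the weight.

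With $h_j=g''_j-1\le\min(g_j,g'_j)$ we have $O''=\{x:h(x)\in\Lambda\cup\Lambda'\}\supseteq O\cup O'$. Define

$$O^{(j)}=\{x:(h_1,\dots,h_j,g_{j+1},\dots,g_d)(x)\in\Lambda\}.$$

Then $O=O^{(0)}\subseteq\dots\subseteq O^{(d)}\subseteq O''$. Each of the $d+1$ successive differences depends on one coordinate and on one label for each other coordinate. □

Proposition 1 follows by building nested staircases $O_0\subseteq O_1\subseteq\cdots$, using $B_m$ on $O_m\setminus O_{m-1}$, and correcting the mass.

### 3.1 Finding a Universal Factorization

**Proposition 4** *Fix $k,d$. Let $G$ be rational and $0<\delta\le1/2$.*

*(a) In time polynomial in the input size and $1/\delta$ one can find an $X\in\mathcal Q_K$, with $K=O_{k,d}(\log^{O(kd)}(n/\delta))$, that is $O_{k,d}(1)$-universal with slack $\delta$.*

*(b) For integer $2\le R\le n$, the value of $K$ in Proposition 1 can be attained with factor $2(4k+1)^dC$ and slack $\delta$, in time $(n/\delta)^{O(\log n)}$ times a polynomial in the input size.*

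**Proof:** see Appendix. □

In part (a) the levels have $k$ components only piecewise. We therefore replace nesting by a sum of non-negative increments, stopped when the mass reaches 1.

Let $\rho=2^{d+1}$, $r=2k$ and $A=6r^{2d}$. Let $\eta$ be a power of $1/\rho$ that is a sufficiently small constant fraction of $\delta/N$. Let $\mathcal G$ be the set of sums of $k$ rank-1 arrays whose factor entries are multiples of $\eta$ in $[0,1]$.

**Algorithm 1 (Universal Factorization by Filling)**

1. Replace $G$ by its Euclidean projection onto the probability simplex.
2. For $t=1,\rho^{-1},\dots,\eta$, compute the piecewise approximation $B^{(t)}$ of Lemma 5 (Appendix), whose constant we denote by $c$. Attach to it the pair $(ct,w)$, where $w$ is $\max(\eta,\ell_{ct}(G-B^{(t)}))$ rounded up to a power of $\rho$. Keep the coordinatewise minimal pairs. These are levels $B_0,\dots,B_M$ as in eqn. 5.
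3. Refine the boxes of each $B_m$ until every factor vector either vanishes on a box or varies there by a factor of at most 2. Call a box *active* if $\max B_m\ge2^dAt_m$ on it. Put $H_m=B_m-At_m$ on active boxes and $H_m=0$ elsewhere.
4. On each intersection of a box of $B_m$ with a box of $B_{m+1}$, apply Lemma 2 to $D_m$ with $R=2$ and threshold $3t_m$. Let $O_m$ be the union of these staircases, and put $W_m=(H_{m+1}-H_m)\mathbf 1_{\Omega\setminus O_m}$.
5. Add $H_0,W_0,\dots,W_{M-1}$ in this order. If the mass passes 1, scale down the last summand to make it 1 and stop. Otherwise spread the missing mass uniformly.

## 4 Beyond Probability Arrays

For unconstrained matrices the running time can be made polynomial in $k$ as well. This gives a counterpart of the algorithm of Song et al. (2019) that is not told the loss.

**Proposition 5** *Let $G\in[-1,1]^{n\times n}$ be rational, $k\le n$ and $0<\delta\le1/2$. A randomized algorithm, running in time polynomial in the input size and $\log(1/\delta)$, returns $X$ of rank $O(k\log^3n\,\log(n/\delta))$ such that, with probability at least $1-1/n$,*

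$$\|G-X\|\le(2k)^{O(1)}\|G-B\|+\delta$$

*for all matrices $B$ of rank at most $k$ and all symmetric norms.*

**Proof:** see Appendix. □

## 5 Summary

No choice of loss makes the error of a $k$-component aspect model commensurate with general additive noise in every symmetric norm. Enlarging the mixture by a factor $\Theta(\log^dn)$ achieves this, and no smaller order suffices. A polylogarithmic enlargement also reconciles $L_2$ with Maximum Likelihood.

We have not determined the best dependence of $C$ on $k$, or the optimal size when relative entropy is included. We also do not know whether the size in Proposition 1 can be reached in polynomial time.

## A Proofs of Propositions

The mass correction uses the following fact.

**Lemma 4** *If $D$ has rank at most $r$, then there are sign vectors $\chi_j$ with $\langle D,\otimes_j\chi_j\rangle\ge\|D\|_1/r^{d-1}$.*

**Proof:** For each fiber of $D$ along mode 1, take its sign vector $\chi$ and contract $D$ with $\chi$ in that mode. These contractions $D^\chi$ have rank at most $r$ and span at most $r$ dimensions. Choose a spanner of them. The $L_1$ norm of the fiber at $y$ is $D^\chi_y$ for its own $\chi$, so it is at most the sum of $|D^{\chi'}_y|$ over the spanner. Hence some $\|D^{\chi'}\|_1\ge\|D\|_1/r$. Repeat in the other modes. The last mode loses nothing. □

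**Proof of Proposition 1:** If $G\in\mathcal Q_k$, take $X=G$. Otherwise put $\rho=(2R)^d$, $r=2k$ and $f(s)=\min_{P\in\mathcal Q_k}\|G-P\|_{(s)}>0$.

*Levels.* For each $s\in[N]$, round both coordinates of $(f(s)/s,f(s))$ up to powers of $\rho$. Keep the distinct coordinatewise minimal pairs, each with its minimizer. By eqn. 4 these are levels $B_0,\dots,B_M\in\mathcal Q_k$ satisfying eqn. 5, and

$$\text{for every }s\text{ there is }m\text{ with }st_m\le\rho f(s)\text{ and }w_m\le\rho f(s).\tag{9}$$

All $w_m$ lie in $[f(1),\rho Nf(1))$, so $M\le L$.

*Staircases.* Let $\sigma_m=w_{m+1}/t_m$, so that $\sigma_{m+1}\ge\rho^2\sigma_m$. Lemma 2 covers $\{|D_m|>3r^dt_m\}$ by a staircase of weight at most $2\rho r^d\sigma_m$. Merge it with $O_{m-1}$ by Lemma 3 to obtain $O_m$, starting from $O_{-1}=\emptyset$. By induction,

$$\omega(O_m)\le\rho\,(4r^d\sigma_m+2\rho r^d\sigma_m)\le4\rho^2r^d\sigma_m.$$

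Put $D'_m=D_m\mathbf 1_{\Omega\setminus O_m}$ and $a=9\rho^2r^d$. Then

$$\|D'_m\|_\infty\le3r^dt_m,\qquad\|D_m-D'_m\|_1\le2t_m|O_m|+2w_{m+1}\le aw_{m+1}.$$

*Mass.* Call $m$ heavy if $\|D_m\|_1>8r^{d-1}aw_{m+1}$. If no $m$ is heavy, take all $F_m=0$, so that $X=B_0$. Otherwise let $p$ be the last heavy index. Each $D_m$ has mass zero, so $\Delta=\sum_{m\le p}D'_m(\Omega)$ satisfies $|\Delta|\le2aw_{p+1}$.

Apply Lemma 4 to $D_p$. The sums of $D_p$ over the two sets $\{\otimes_j\chi_j=\pm1\}$ are opposite, and have absolute value at least $\|D_p\|_1/(2r^{d-1})$. Let $S$ be one of these sets with $\Delta D_p(S)\ge0$. As $p$ is heavy, $D'_p(S)$ has the sign of $D_p(S)$, and

$$|D'_p(S)|\ge\frac{\|D_p\|_1}{2r^{d-1}}-aw_{p+1}\ge\frac{\|D_p\|_1}{4r^{d-1}}\ge|\Delta|.$$

So $\theta=\Delta/D'_p(S)$ lies in $[0,1]$, and $\theta\|D_p\|_1\le8r^{d-1}aw_{p+1}$. Define

$$F_m=D'_m\ \ (m<p),\qquad F_p=(1-\theta\mathbf 1_S)D'_p,\qquad F_m=0\ \ (m>p).$$

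Then $X=B_0+\sum_mF_m$ has mass 1.

*Error.* In both cases eqn. 6 holds with $\alpha=3r^d$ and $\beta=9r^{d-1}a=81\rho^2r^{2d-1}$. Eqns. 4, 7 and 9 give $\|G-X\|_{(s)}\le163\rho^3r^{2d-1}f(s)$ for every $s$. The triangle inequality and Fan's theorem give eqn. 3.

*Components.* On $O_m\setminus O_{m-1}$, for $0\le m\le p$, we have $X=B_m$. These sets split into at most $(d+1)(L+1)^d$ boxes in total. Outside $O_p$, the array $X$ equals $(1-\theta)B_{p+1}+\theta B_p$ on $S$ and $B_{p+1}$ off $S$. Splitting also by the signs $\chi_j$ gives at most $2^d(L+1)^{d-1}$ boxes there. The number of components is at most

$$k(d+1)(L+1)^d+2^{d+1}k(L+1)^{d-1}\le2^{d+1}k(L+1)^d.\qquad\square$$

**Proof of Proposition 2:** Let $L=\lfloor c_d\log n/\log C\rfloor$, which we may assume is positive. Let $R=\lceil\gamma_dC\rceil$ for a large constant $\gamma_d$.

*Construction.* Take a set $\mathcal Z$ of size $q\le(2kdL)^{2d}$ with bits $z[\nu,m]$, for $\nu\in[k]$ and $m\in[dL]$, that are unbiased and $2d$-wise independent when $z\in\mathcal Z$ is uniform. For example, evaluate the polynomials of degree less than $2d$ over a field of characteristic 2 with between $kdL$ and $2kdL$ elements, and keep one bit of each value.

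Mode 1 consists of $kL$ groups labeled $(a,\nu)\in[L]\times[k]$. Every other mode consists of $L$ groups labeled $a\in[L]$. A group with parameter $a$ consists of $R^{2a}$ copies of $\mathcal Z$. Each mode uses at most $2k^{2d+1}(2dL)^{2d}R^{2L}\le n$ indices if $c_d$ is small enough. Our arrays are zero on the unused indices, which we ignore from now on.

An entry $x$ determines $a_1,\dots,a_d$, $\nu$ and $z_1,\dots,z_d$. Put $m(x)=\sum_ja_j$ and

$$B_m(x)=R^{-m(x)}\prod_jz_j[\nu,m],\qquad G(x)=B_{m(x)}(x).$$

Each $B_m$ has $k$ components, one for each $\nu$. All these arrays have the same mass, because exactly a fraction $2^{-d}$ of each product of groups is nonzero. Dividing by this mass makes $G$ a probability array and puts $B_m$ in $\mathcal Q_k$. Since eqn. 3 is homogeneous, we omit the division.

*What universality implies.* Let $X$ be $C$-universal with $K$ components. The set $\Omega_m=\{x:m(x)=m\}$ has at most $VR^{2m}$ entries, where $V=kL^{d-1}q^d$. The array $G-B_m$ vanishes on $\Omega_m$. It is at most $R^{-m-1}$ in absolute value on the later sets, and has $L_1$ norm at most $2VR^{m-1}$ on the earlier ones. Using the norm $\|\cdot\|_{(s)}$ with $s=|\Omega_m|$ we get

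$$\sum_{x\in\Omega_m}|G_x-X_x|\le3(C+1)VR^{m-1}.$$

In each mode let $\mu$ give every group total measure 1, spread uniformly. We write $\mu$ also for the product measure. Let $S$ be the support of $G$, and put $Y_x=R^{m(x)}X_x$, which has $K$ components. Summing over $m$,

$$e:=\int|Y-\mathbf 1_S|\,d\mu\le\frac{3d(C+1)}RkL^d,\qquad\mu(S)=2^{-d}kL^d.\tag{10}$$

*Boxes.* In the manner of the corruption bound in communication complexity (Razborov, 1992), we show that every box $U=\prod_jU_j$ satisfies

$$\mu(U)\le2(16d)^d+32\,\mu(U\setminus S).\tag{11}$$

Assume $U$ is nonempty, and draw $x$ from $\mu$ conditioned on $U$. Its coordinates are independent. Let $h_j$ be the least number of groups that carry at least half of $\mu(U_j)$, and let $h=h_i$ be the largest of these numbers. Then $\mu(U_j)\le2h$ for all $j$.

Let $\mathcal E$ be the event that $x_i$ avoids the $h-1$ heaviest groups of $U_i$. It has probability greater than $1/2$. Given $\mathcal E$, each group of mode $i$ has probability at most $2/h$.

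Fix $j\ne i$. Given $\mathcal E$ and $x_j$, the law $p$ of the pair $(\nu,m(x))$ depends only on the group of $x_j$. Also $\max p\le2/h$, since this pair and the other coordinates determine the group of $x_i$. Call $x_j$ exceptional if $\sum p_{\nu,m}z_j[\nu,m]\ge3/4$. For uniform $z$, the $2d$-th moment of $\sum p_{\nu,m}(2z[\nu,m]-1)$ is at most $(2d-1)!!\,(\sum p_{\nu,m}^2)^d\le(2d/h)^d$. By Markov's inequality, the exceptional indices of a group have measure at most $(8d/h)^d$.

If $\mu(U_j)\le4h(8d/h)^d$, then $\mu(U)\le4h(8d/h)^d(2h)^{d-1}=2(16d)^d$. Otherwise, the $h_j$ heaviest groups of $U_j$ contain non-exceptional indices carrying at least a quarter of $\mu(U_j)$. In that case $\Pr(x\notin S)\ge\frac14\cdot\frac12\cdot\frac14$. This proves eqn. 11.

*Components.* Let $T=\otimes_j\mathbf v_j$ be a nonzero component of $Y$. Let $\lambda_j>0$ be a median of $\mathbf v_j$ under the product probability measure proportional to $T\mu$. Each of the boxes $\{\mathbf v_j\ge\lambda_j\ \forall j\}$ and $\{\mathbf v_j\le\lambda_j\ \forall j\}$ carries at least a fraction $2^{-d}$ of $\int T$.

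If $\prod_j\lambda_j\ge2$, then $T\le2(T-1)$ on the first box. If $\prod_j\lambda_j<2$, then the restriction of $T$ to the second box is $\prod_j\lambda_j$ times an average of indicators of boxes, so eqn. 11 applies. In both cases

$$2^{-d}\int T\le4(16d)^d+32\int_{S^c}T+2\int(T-1)_+.$$

Sum over the components, using $\sum_T(T-1)_+\le(Y-1)_+$, to obtain

$$2^{-d}(\mu(S)-e)\le4(16d)^dK+34e.$$

For $\gamma_d$ large enough, eqn. 10 now gives $K=\Omega_d(kL^d)$. □

**Proof of Proposition 3:** Take $X$ from Proposition 1 with $R=2$.

*Flat boxes.* In $B$, and in $X$ on each of its boxes, mix every normalized factor with the uniform distribution at a rate $\eta\le1/2$. On a box where $X$ vanishes, replace it by the constant $\eta/N$. This moves $X$ by $O_d(\eta)$ in $L_1$ and raises $\mathrm{KL}(G,B)$ by at most $2d\eta$. With $\eta$ a small enough multiple of $\delta$, the slack absorbs both changes.

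All factor entries now lie in $[\eta/n,1]$. Split the boxes according to the dyadic ranges of these entries. This gives $O_{k,d}(\log^{O(kd)}(n/\delta))$ *flat* boxes. On each of them $X$ and $B$ are positive, each varies by a factor of at most $2^d$, and $D=X-B$ has rank at most $r=3k$.

*Voting.* On a flat box, form the layers of $D$. For $\mathbf a\in\mathbb Z_{\ge0}^d$, the *cell* $\{x:2^{a_j}\le\pi_j(x_j)<2^{a_j+1}\ \forall j\}$ is a box with at most $r^d2^{|\mathbf a|}$ entries. Consider a nonempty cell, and let $\gamma$ be the maximum of $|D|$ on it. By Lemma 1, every block $I_{\mathbf l}$ with $2^{a_j-1}<l_j\le2^{a_j}$ for all $j$ contains a *witness*, an entry at which $|D|\ge\gamma/r^d$. Pick one per block. The cell has at least $2^{|\mathbf a|-d}$ witnesses, and different cells have disjoint sets of witnesses.

If at least half of the witnesses have $|G-X|\ge\gamma/(2r^d)$, put $Y'=B$ on the cell. Otherwise at least half have $|G-B|\ge\gamma/(2r^d)$, and we put $Y'=X$. In either case the entries of the cell can be assigned to these witnesses, at most $2^{d+1}r^d$ to each.

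Rescale $Y'$ on every cell to have the same mass there as $G$, and call the result $Y$. It has mass 1 and the stated number of components.

*Norms.* The assignment gives $\|Y'-X\|\le2^{d+2}r^{2d}\|G-X\|$ in every symmetric norm. By flatness, $|Y-Y'|$ is at most $2^d$ times the average of $|G-Y'|$ over the cell. Averaging over cells does not increase a symmetric norm. Hence $\|G-Y\|=O_d(k^{2d})\|G-X\|$, which gives universality.

*Relative entropy.* Write $\mathrm{KL}(G,Y)=\sum_x\psi(G_x,Y_x)$, where

$$\psi(g,y)=g\log(g/y)-g+y\ge(\sqrt g-\sqrt y)^2.$$

On each cell our rescaling minimizes this sum among all multiples of $Y'$. So a cell with $Y'=B$ costs no more than it does under $B$.

Consider a cell with $Y'=X$. Let $b$ be the minimum of $B$ on its flat box, and put $\kappa=\min(1,\gamma/b)$. Some multiple of $X$ equals $Be^\xi$ on the cell, with $|\xi|\le2d\kappa$. Indeed, if $\gamma\le b/2$ take $X$ itself, and otherwise take the multiple with minimum $b$. The identity

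$$\psi(g,ye^\xi)+\psi(g,ye^{-\xi})=2\psi(g,y)+2y(\cosh\xi-1)$$

bounds the cost of the cell by twice its cost under $B$, plus $O_d(b\kappa^2)$ per entry. At each assigned witness, $|G-B|\ge b\kappa/(2r^d)$ and $B\le2^db$, so $\psi(G,B)=\Omega_d(b\kappa^2/r^{2d})$ there. The additional cost therefore totals $O_d(r^{3d})\,\mathrm{KL}(G,B)$. □

For Algorithm 1 we need to solve a single level. The removal of cheap slices in rounds, and the way its cost is summed, follow Chierichetti et al. (2017) and Song et al. (2019).

**Lemma 5** *Fix $k,d$. There is a constant $c$ such that, for given $t$, one can compute in time polynomial in the input size and $1/\eta$ an array $B^{(t)}$ with*

$$\ell_{ct}(G-B^{(t)})\le c\min_{B\in\mathcal G}\ell_t(G-B).$$

*It agrees with a member of $\mathcal G$ on each box of a partition into $O(\log^{d-1}n)$ boxes.*

**Proof:** A member of $\mathcal G$ assigns a grid row in $[0,1]^k$ to each index of each mode. We prove a more general statement by induction on $e$. The array has $e$ modes with unknown grid rows, and an extra mode with given rows $\mathbf v_\theta\in\mathbb R^k$. The output has entries $\langle\mathbf v_\theta,\mathbf y(x)\rangle$, where, on each of $O(\log^{e-1}n)$ boxes, $\mathbf y(x)$ is an entrywise product of grid rows, one for each coordinate. The lemma is the case $e=d$ with the single given row $\mathbf 1$. For $e=1$, optimize each row by enumeration.

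For $e>1$, let $c$ be the constant for $e-1$ and put $c'=k(c+1)+1$. Keep a set $T$ of untreated indices of mode 1. In each round, try every $I\subseteq T$ with $1\le|I|\le k$ and every choice of grid rows $\mathbf u_i$, $i\in I$. For each trial:

- Solve the subarray on $I$ recursively, with the entrywise products $\mathbf v_\theta\circ\mathbf u_i$ as given rows. This yields $\mathbf y$ on modes $2,\dots,e$.
- For each $i\in T$, find the grid row that, together with $\mathbf y$, minimizes $\ell_{c't}$ on slice $i$.
- Select the $\lceil|T|/2\rceil$ cheapest slices.

Keep the trial of least total selected cost, and remove its slices from $T$. There are $O(\log n)$ rounds.

Let $B$ be optimal, with rows $\mathbf u_i$ in mode 1 and product $\mathbf y^*$ in modes $2,\dots,e$. Let $\Delta_1\ge\Delta_2\ge\cdots$ be the $\ell_t$ costs of all the mode-1 slices of $G-B$. In a given round put $h=\lceil|T|/(4k)\rceil$, and call the $h-1$ costliest slices *costly*. Peel $(\mathbf u_i)_{i\in T}$ into layers. One of the first $h$ layers, say $I$, has no costly slice. In the trial with this $I$ and its true rows, the array

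$$\langle\mathbf v_\theta\circ\mathbf u_i,\ \mathbf y-\mathbf y^*\rangle,\qquad i\in I,$$

is $((c+1)t,(c+1)k\Delta_h)$-small.

At least $|T|-(k+1)(h-1)\ge|T|/2$ indices of $T$ are neither costly nor in the first $h-1$ layers. Their rows are combinations of the rows of $I$ with coefficients in $[-1,1]$. With its true row, each such slice therefore has $\ell_{c't}$ cost at most $c'\Delta_h$. The round costs at most

$$c'|T|\Delta_h\le8kc'\sum_{h/2<i\le h}\Delta_i.$$

A given $i$ occurs in this sum only when $4k(i-1)<|T|\le8ki$, hence in $O(\log2k)$ rounds. The total is $O_{k,e}(1)\,\ell_t(G-B)$. □

**Proof of Proposition 4:** We first justify the projection. It has the form $G'=(G-\tau)_+$, so $Z=G-G'=\min(G,\tau)$. For a probability array $P$, the array $Z'=G-P$ has the same mass as $Z$, and $Z'\le Z$ wherever $Z<\tau$. Hence, for convex $\phi$ with subgradient $\phi'$, entrywise

$$\phi(Z')-\phi(Z)\ge\phi'(Z)(Z'-Z)\ge\phi'(\tau)(Z'-Z).$$

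Summing gives $\ell_t(Z)\le\ell_t(Z')$ for all $t$. By eqn. 4 and Fan's theorem, $\|G'-P\|\le2\|G-P\|$ in every symmetric norm. At the cost of a factor 2 we may thus assume that $G$ is a probability array.

**(a)** Implied constants depend on $k,d$. Rounding factors down moves any $P\in\mathcal Q_k$ by $O(N\eta)$ in $L_1$ to a member of $\mathcal G$. By eqn. 4 and Lemma 5, for every $s$ and $P$ some level satisfies $st_m+w_m=O(\|G-P\|_{(s)}+N\eta)$. Hence any $X$ for which $G-X$ is $(O(t_m),O(w_m))$-small for all $m$ is $O(1)$-universal with slack $\delta$.

*The summands have few components.* On an active box, the minima of the $k$ components of $B_m$ add up to at least $At_m$. A non-negative rank-1 array minus its minimum has $d$ components: replace the factors by their minima one at a time. So $H_m$ has $dk+1$ components on each box.

Now split $\Omega\setminus O_m$ into boxes that refine the partitions of $B_m$ and $B_{m+1}$. On these boxes $|D_m|\le3r^dt_m$. Where $B_m$ is inactive, $W_m=H_{m+1}$. Where $B_m$ is active, $B_{m+1}\ge At_m/2\ge2^dAt_{m+1}$, so $B_{m+1}$ is active too. There

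$$W_m=D_m+A(t_m-t_{m+1}),\qquad A(t_m-t_{m+1})\ge r^d\max|D_m|.$$

Expand $D_m$ on the box by eqn. 8 with $\mathbf l=\mathbf 1$. From the constant, add to each term the absolute value of its coefficient, and use

$$1\pm\prod_j\alpha_j=2^{1-d}\sum_{\epsilon\in\{\pm1\}^d:\ \prod\epsilon_j=\pm1}\ \prod_j(1+\epsilon_j\alpha_j).$$

This shows that $W_m$ is non-negative and has $2^{d-1}r^d+1$ components on the box. Each $B_m$ has $O(\log^{d-1+kd}(n/\delta))$ boxes and there are $O(\log(n/\delta))$ levels, which gives the bound on $K$.

*Error.* We have $0\le B_m-H_m\le2^dAt_m$ and $|O_m|=O(w_{m+1}/t_m)$. Hence $W_m=O(t_m)$ entrywise, and $\|(H_{m+1}-H_m)\mathbf 1_{O_m}\|_1=O(w_{m+1})$. The increasing partial sums $S_m=H_0+\sum_{l<m}W_l$ therefore satisfy $\|S_m-H_m\|_1=O(w_m)$, and $G-S_m$ is $(O(t_m),O(w_m))$-small. Moreover

$$H_m\le(B_m-t_m)_+\le G+(|B_m-G|-t_m)_+,$$

so $S_m(\Omega)\le1+O(w_m)$.

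Suppose the mass first passes 1 at $S_p$, and let $X$ be the output. For $m<p$ we have $0\le X-S_m\le\sum_{l\ge m}W_l=O(t_m)$. For $m\ge p$ we have $S_m\ge X$, so $\|S_m-X\|_1=S_m(\Omega)-1=O(w_m)$. In both cases $G-X$ is $(O(t_m),O(w_m))$-small.

If the mass never passes 1, the first of these estimates applies to $S_M$ for every $m$. The uniform array that we add is the average of $G-S_M$, so adding it at most doubles the error in any symmetric norm.

All steps take polynomial time, since spanners of constant size can be found by enumeration.

**(b)** The proof of Proposition 1 applies unchanged when $f$ is a minimum over a finite list in $\mathcal Q_k$, and it then takes time polynomial in the sizes of the list and the input. It suffices to produce a list that contains, for every $s$, an array $B$ with $\|G-B\|_{(s)}\le(4k+1)^d(f(s)+\delta')$, where $\delta'=\delta/((4k+1)^dC)$.

On a fine enough grid of size polynomial in $n/\delta$, there are a value $t$ and a member $B\in\mathcal Q_k$ with grid weights and factors such that $st+w\le f(s)+\delta'$, where $w=\ell_t(G-B)$. Guess $t$ and the weights. We replace the unknown factors of $B$ by known ones, one mode at a time.

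Flatten along the current mode as $B=UV^\top$, with $U$ column-stochastic, and peel the rows of $V$ into layers. For each $a\ge0$ such that layer $2^a$ exists, let $J_a$ be the layer numbered in $(2^{a-1},2^a]$ whose columns of $G-B$ have the least $\ell_t$ cost. Then

$$\sum_a2^a\,\ell_t\big((G-UV^\top)_{J_a}\big)\le2w.$$

Guess the sets $J_a$ and the corresponding rows of $V$. These rows are products of known numbers and grid numbers, so there are $(n/\delta)^{O(\log n)}$ possibilities. Minimize the displayed sum over column-stochastic matrices by linear programming, obtaining $U'$.

The matrix $Z=(U'-U)V^\top$ satisfies $\sum_a2^a\ell_{2t}(Z_{J_a})\le4w$. There are at most $k2^a$ columns in the layers numbered in $[2^a,2^{a+1})$. Each is a combination of the columns of $Z_{J_a}$ with coefficients in $[-1,1]$. So $Z$ is $(2kt,4kw)$-small. Replacing $U$ by $U'$ thus multiplies $t$ and $w$ by at most $4k+1$. After $d$ steps the array is known and lies in $\mathcal Q_k$. List the outcomes of all guesses. □

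**Proof of Proposition 5:** Let $\eta$ be a power of $1/2$ of order $\delta/n^{O(1)}$. For each $t=1,\frac12,\dots,\eta$ we use column sampling as in Song et al. (2019).

While the set $T$ of untreated columns has more than $4k$ members, sample $2k$ of them. Fit every other column of $T$ in their span under $\ell_{(k+1)t}$ by linear programming, and select the $\lceil|T|/16\rceil$ cheapest. Keep the best of $O(\log(n/\delta))$ independent trials and remove its selected columns. Copy the last columns exactly.

Let $B$ minimize $\ell_t(G-B)$ at rank at most $k$, with column costs $\Delta_1\ge\Delta_2\ge\cdots$, and put $h=\lceil|T|/(12k)\rceil$. Consider the sample together with one further random column of $T$. With probability at least $3/4$, none of these $2k+1$ columns is among the $h-1$ costliest. With probability at least $1/2$, the further column lies outside a fixed spanner of these $2k+1$ columns of $B$. When both events occur, its fitting cost is at most $(k+1)\Delta_h$.

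Hence, with probability at least $1/7$, a trial fits an eighth of the unsampled columns at this cost. With enough repetitions, every round for every $t$ has such a trial with probability at least $1-1/n$. Summing over rounds as in Lemma 5 gives total cost $O(k^2\log2k)\,\ell_t(G-B)$. The approximation has rank at most $4k$ on each of $O(\log n)$ classes of columns.

Form levels as in Step 2 of Algorithm 1, with $\rho=2$ and $c=k+1$. Each $D_m$ has rank at most $r=8k$ on each of $O(\log^2n)$ classes. Apply Lemma 2 on each class with $R=2$ and threshold $3t_m$. Here we use spanners with coefficients in $[-2,2]$, which can be found in time polynomial in the dimension and the input size (Awerbuch & Kleinberg, 2008). This only replaces $r^2t$ by $4r^2t$ in that lemma.

Let $F_m$ be $D_m$ with these staircases zeroed out. It has rank $O(k\log^3n)$, and eqn. 6 holds with $\alpha,\beta=O(k^2)$. There are $O(\log(n/\delta))$ levels, so $X=B_0+\sum_mF_m$ has the stated rank.

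Finally, fix $s$ and let $f(s)$ be the least value of $\|G-B\|_{(s)}$ at rank at most $k$, so that $f(s)\le s$. Using the smallest $t\ge f(s)/s$ in our sequence, some level has $st_m+w_m\le(2k)^{O(1)}(f(s)+N\eta)$. Eqns. 4 and 7 and Fan's theorem complete the proof. □
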